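# Learning Neural Networks With Noisy Inputs: Minimax Exponents for One Arctan Neuron and for Tanh Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Errors-In-Variables cost function of Van Gorp, Schoukens and Pintelon is designed to reduce the bias caused by noisy inputs, but it does not remove that bias. This paper determines how far any method can go, up to a constant factor in the exponent of the convergence rate. We consider single-input networks with a fixed architecture and bounded weights. The $N$ true inputs have an unknown density on an interval, bounded above and below. The input noise is Gaussian, the noise variances are known, and each measurement is repeated a fixed number of times. Let $\ln_j$ denote the $j$-fold iterated logarithm. With Gaussian output noise, the minimax uniform error for one arctan neuron is $N^{-\Theta(\sqrt{\ln_3N/\ln_2N})}$. Suppose instead that the output noise obeys only moment conditions, with a law that may depend on the true input. The error is then $N^{-\Theta(\ln_{L+1}N/\ln_2N)}$ for tanh networks with $L$ hidden layers, and $N^{-\Theta(1/\ln_2N)}$ for arctan networks with one hidden layer. A cost function based on moments attains all three rates.

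**Keywords** — Neural Network Identification, Errors-In-Variables, Minimax lower bounds, Transcendence measures

## I. INTRODUCTION

The identification of a Neural Network (NN) from noisy input-output measurements raises three questions:

1) Is the chosen cost function biased?
2) Can another cost function remove the bias?
3) How many measurements does the best possible method need?

Van Gorp, Schoukens and Pintelon [15] study the first two. They show that the Output Error (OE) cost function is inconsistent when the inputs are noisy. They propose an Errors-In-Variables (EIV) cost function that is consistent for the linearized network, and they note that some bias remains for the network itself. This paper studies the third question.

Likelihood-based NN methods for noisy inputs have since been evaluated numerically [5]. In nonparametric regression with finite smoothness, Gaussian input noise forces logarithmic rates [4]. A fixed NN has finitely many parameters, so much more might be expected. Taupin [14] and Butucea and Taupin [2] give consistent estimators for parametric models. They reach the rate $N^{-1/2}$ when a weight function makes the model smooth enough. For models that are only analytic in a strip, the bound in [2] under Gaussian noise is $\exp(-c\sqrt{\ln N})$. These are upper bounds, and [2] leaves open whether the parametric rate is always attainable.

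The contribution of this paper is a set of matching upper and lower bounds. Under the assumptions of Section II, the best worst-case error is $N^{-\Theta(e_N)}$, with $e_N$ given in Table 1.

| Network | Output noise | Exponent $e_N$ |
|---|---|---|
| one arctan neuron | Gaussian | $\sqrt{\ln_3N/\ln_2N}$ |
| arctan, one hidden layer | moment conditions only | $1/\ln_2N$ |
| tanh, $L$ hidden layers | moment conditions only | $\ln_{L+1}N/\ln_2N$ |

Table 1: Order of the minimax exponent

The first row concerns a model with four weights and fully known noise. The second row shows what is lost when the law of the output noise is not prescribed. The third row separates every depth from the next.

Both bounds reduce to the question of how small a polynomial can be on the graph of the network. Estimates of this kind are called transcendence measures; see [1], [3] for graphs of entire functions. Our reductions use Hermite moment estimates and moment matching, which are standard tools [7], [12], [17]. The estimates for arctan are close to the classical Hermite–Mahler approximations of the logarithm [9]. The main analytic step is a transcendence measure of sharp order for the iterated tanh.

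Section II states the problem. Section III gives a limit for all cost functions, and Section IV introduces a cost function that reaches it. Section V treats one neuron and Section VI treats larger networks. Section VII discusses special cases. The longer proofs are in the appendix.

## II. PROBLEM STATEMENT

Fix a feedforward architecture with one input and one linear output. All weights and biases $\theta$ lie in $[-B,B]$, with $B\ge1$. Write $f_{NN}(\theta,u)$ for the network, $f_0$ for the true network, and $I=[-1,1]$. The measurements are

$$u_k^{[m]}=u_{0,k}+n_{u,k}^{[m]},\qquad y_k^{[m]}=f_0(u_{0,k})+n_{y,k}^{[m]},\tag{1}$$

for $k=1,\dots,N$ and $m=1,\dots,M$. The number of repetitions $M\ge1$ is fixed.

*Assumption 1:* The $N$ experiments are independent and identically distributed. The true input has an unknown density $\rho$ on $I$ with $1/4\le\rho\le1$. Given the true input, the $2M$ noise terms are independent, and the input noise is Gaussian with zero mean and known variance $\sigma_u^2>0$. □

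For the output noise we use one of two assumptions.

*Assumption 2 (Gaussian):* Given the true input, the output noise is Gaussian with zero mean and known variance $\sigma_y^2>0$. □

*Assumption 3 (moment conditions):* Given the true input, the $M$ output noise terms have a common law with zero mean, known variance $\sigma_y^2>0$ and fourth moment at most $6\sigma_y^4$. This law is unknown and may depend on the true input. □

Assumption 3 is modeled on the fourth-moment condition of [15]. It includes Assumption 2 as a special case.

*Definition:* The minimax error is

$$R_N=\inf_{\hat f}\ \sup\ E\Big\{\sup_I|\hat f-f_0|\Big\}.\tag{2}$$

The infimum is over all estimators. The supremum is over all admissible weights, densities and noise laws. □

We write $R_N=N^{-\Theta(e_N)}$ if $N^{-Ce_N}\le R_N\le N^{-ce_N}$ for all large $N$. The positive constants $c,C$ may change from line to line. They may depend on the architecture, $B$, $M$ and the variances. We set $\ln_0x=x$ and $\ln_{j+1}x=\ln(\ln_jx)$.

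Let $\mathcal P_{n,J}$ be the space of real polynomials $P(u,y)$ of degree at most $n$ in $u$ and at most $J$ in $y$. Let $\|P\|$ be the sum of the absolute values of the coefficients, so that $\|PQ\|\le\|P\|\|Q\|$. Put $P_f(u)=P(u,f(u))$, and let $\|\cdot\|_2$ be the norm of $L^2(I)$.

All networks in the class, and their neurons, are holomorphic and uniformly bounded on a fixed complex neighborhood of $I$. By Bernstein's theorem they can be approximated on $I$ to within $Ce^{-cn}$ by polynomials of degree $n$. A polynomial $p$ of degree at most $n$, with $n\ge 1$, satisfies $\|p\|\le e^{Cn}\max_I|p|$.

*Lemma 1 (Cartan):* Let $K$ be a compact subset of a connected open set $\Omega\subset\mathbb C$, and let $\eta>0$. Suppose $F$ is holomorphic on $\Omega$, $|F|\le1$, and $\max_K|F|\ge e^{-b}$. Then $|F|\ge e^{-Cb}$ on $K$ outside finitely many discs whose radii sum to at most $\eta$. The constant depends only on $\Omega,K,\eta$, and is unchanged by translating and rescaling these together.

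*Proof:* The statement for discs is in [8, Lecture 11]. Apply it along a finite chain of overlapping discs. □

In particular, any two networks $f,\tilde f$ of the class satisfy

$$|f-\tilde f|\le\delta\text{ on a subset of }I\text{ of measure }1\quad\Longrightarrow\quad\max_I|f-\tilde f|\le C\delta^c.\tag{3}$$

The hypothesis of (3) holds if $\|f-\tilde f\|_2\le\delta$.

## III. A LIMIT FOR ALL COST FUNCTIONS

If no polynomial is very small on the graph of a network, a change of the input density can hide a change of the output bias.

*Lemma 2:* Let $n=\lceil3\ln N/\ln_2N\rceil$ and $1\le J\le\ln_2N$. Let $|g|\le4/5$ on $I$, and suppose the class contains $\alpha g+\beta$ for all $\alpha,\beta\in[0,1]$. Suppose that, for some $\Lambda\ge1$,

$$\|P_g\|_2\ge e^{-\Lambda}\|P\|\qquad\text{for all }P\in\mathcal P_{n,J}.\tag{4}$$

Then the following hold for large $N$.

a) Under Assumptions 1 and 2, $R_N\ge cJ^{-1}N^{-1/J}e^{-2\Lambda}$.

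b) Under Assumptions 1 and 3, if $J=2M$, then $R_N\ge ce^{-2\Lambda}$.

*Proof:* See appendix. □

## IV. A MOMENT COST FUNCTION

Let $He_p$ be the monic Hermite polynomials of the standard normal law, and put $h_p(x;\sigma)=\sigma^pHe_p(x/\sigma)$. Take $n=\lfloor\ln N/(8\ln_2N)\rfloor$. Under Assumption 2 take $1\le J\le\ln n$, and under Assumption 3 take $J=1$.

*Definition:* The moment cost function is

$$K(\theta,\rho)=\sum_{p=0}^{2n}\sum_{q=0}^{2J}\left(\frac1N\sum_{k=1}^Nh_p(u_k^{[1]};\sigma_u)\,h_q(y_k^{[1]};\sigma_y)-\int_Iu^pf_{NN}(\theta,u)^q\rho(u)\,du\right)^2.\tag{5}$$

Let $(\hat\theta,\hat\rho)$ be an admissible pair that minimizes $K$ to within $1/N$, and put $\hat f=f_{NN}(\hat\theta,\cdot)$. □

The choice can be made measurably from a countable set of pairs whose moment vectors are dense. Whereas the EIV cost function estimates each true input, (5) estimates only their distribution.

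*Lemma 3:* Under Assumption 1 and either output noise assumption, the following holds with probability at least $1-N^{-1/5}$ for large $N$:

$$\|P_{f_0}\|_2\le2\max_I|P_{\hat f}|+2N^{-1/8}\|P\|\qquad\text{for all }P\in\mathcal P_{n,J}.\tag{6}$$

*Proof:* See appendix. □

The polynomial in (6) may depend on $\hat f$. The exceptional event adds at most $CN^{-1/5}$ to the expected error, so we work on the event (6) below. Note also that $e^{Cn}=N^{o(1)}$.

## V. ONE NEURON WITH GAUSSIAN NOISE

Consider the model

$$f_{NN}(\theta,u)=a\arctan(wu+b)+\beta,\qquad\theta=(a,w,b,\beta)\in[-B,B]^4.\tag{7}$$

*Lemma 4:* For $g=\arctan$ and $1\le J\le n$, inequality (4) holds with $\Lambda=CnJ\ln(2J)$, where $C$ is an absolute constant.

*Proof:* See appendix. □

For the converse, we need a polynomial that is this small on the graph and also grows away from it.

*Lemma 5:* For every sufficiently large odd $J$ and every $n\ge e^J$, there is $P\in\mathcal P_{n,J}$ with $\|P\|\le e^{Cn}$ such that

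$$|P(v,\arctan v)|\le J^{-nJ/2},\qquad|P(v,\arctan v+s)|\ge e^{-n}|s|-J^{-nJ/2}\tag{8}$$

for all $|v|\le2B$ and $|s|\le1$.

*Proof:* See appendix. □

*Theorem 1:* Under Assumptions 1 and 2, the model (7) has

$$R_N=N^{-\Theta\left(\sqrt{\ln_3N/\ln_2N}\right)}.\tag{9}$$

The upper bound is attained by (5) with a suitable $J$. The lower bound holds for arctan networks with one hidden layer of any fixed width.

*Proof:* Let $J$ be the least odd integer above $\sqrt{\ln_2N/\ln_3N}$. For either choice of $n$ made above, both $nJ\ln J$ and $(\ln N)/J$ have order

$$\ln N\,\sqrt{\ln_3N/\ln_2N}.\tag{10}$$

Lemmas 2a and 4 therefore give the lower bound.

For the upper bound, let $(a,w,b,\beta)$ be the estimated weights. If $|a|\le N^{-1/(16J)}$, apply (6) to $y-\beta$. This gives $\|f_0-\hat f\|_2\le CN^{-1/(16J)}$, and (3) finishes this case.

Otherwise put $s(u)=(f_0(u)-\hat f(u))/a$. Let $p$ have degree $n$ and approximate $\arctan(wu+b)$ to within $Ce^{-cn}$. Consider

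$$P^{(1)}=\frac{y-\beta}{a}-p(u),\qquad P^{(2)}=P\Big(wu+b,\frac{y-\beta}{a}\Big),$$

where $P$ comes from Lemma 5. Both have norm at most $e^{Cn}N^{1/16}$. Applying (6) to $P^{(1)}$ gives $\|s\|_2=o(1)$. Applying it to $P^{(2)}$ gives

$$\|P^{(2)}_{f_0}\|_2\le\delta:=2J^{-nJ/2}+e^{Cn}N^{-1/16}.$$

By Chebyshev's inequality, $|s|\le1$ and $|P^{(2)}_{f_0}|\le2\delta$ hold together on a set of measure at least one. On this set (8) gives $|f_0-\hat f|\le3Be^n\delta$. The upper bound follows from (3) and (10). □

The square root in (9) comes from a tradeoff. A neuron of amplitude $N^{-1/J}$ reveals only about $J$ powers of its output. Those powers determine it with relative accuracy $\exp(-\Theta(nJ\ln J))$. The worst amplitude balances the two effects.

## VI. THE EFFECT OF DEPTH

Let $t_0(u)=u$ and $t_\ell=\tanh t_{\ell-1}$. Every tanh architecture with $L$ hidden layers contains the chain $t_L$.

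*Lemma 6:* Fix $L\ge2$ and $J\ge1$. For $g=t_L$ and large $n$, inequality (4) holds with $\Lambda=Cn\ln_Ln$, where $C$ depends only on $L$ and $J$.

*Proof:* See appendix. □

*Lemma 7:* Fix a tanh architecture with $L\ge1$ hidden layers. For all large $n$ and every network $f$ of the class, there are real polynomials $p,q$ of degree at most $n$, with norms at most $e^{Cn}$, such that on $I$

$$q\ge\tfrac12,\qquad|qf-p|\le\exp\big(-\tfrac13n\ln_Ln\big).\tag{11}$$

*Proof:* See appendix. □

*Theorem 2:* Under Assumptions 1 and 3:

a) Every fixed tanh architecture with $L\ge1$ hidden layers has $R_N=N^{-\Theta(\ln_{L+1}N/\ln_2N)}$.

b) Every fixed arctan architecture with one hidden layer has $R_N=N^{-\Theta(1/\ln_2N)}$.

The upper bounds are attained by (5) with $J=1$.

*Proof:* a) For either choice of $n$, the quantity $n\ln_Ln$ has order $\ln N\cdot\ln_{L+1}N/\ln_2N$. For $L\ge2$, Lemmas 2b and 6 give the lower bound. For $L=1$, estimating a constant network in Gaussian noise already costs $cN^{-1/2}$.

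For the upper bound, apply Lemma 7 to $\hat f$, and apply (6) to $q(u)y-p(u)$. This gives

$$\|f_0-\hat f\|_2\le C\exp\big(-\tfrac13n\ln_Ln\big)+e^{Cn}N^{-1/8},$$

and (3) completes the proof.

b) Lemmas 2b and 4, with $J=2M$, give the lower bound. For the upper bound, apply (6) and (3) to $y-p(u)$, where $p$ approximates $\hat f$ to within $Ce^{-cn}$. □

## VII. REDUCED MODELS

*Exact inputs.* If $\sigma_u=0$, standard least squares theory gives the OE estimator a polynomial rate for every fixed architecture. Any fixed positive input noise level leads to Table 1 instead. A larger fixed $M$ can change only the constants.

*Known hidden layers.* All lower bounds remain valid when the hidden layers are known. In Theorem 2 only the output bias needs to be unknown, and one of the two competing networks does not change with $N$. In Theorem 1 the competing networks have an output weight that tends to zero. That theorem is therefore a worst-case statement and does not determine the rate at a fixed neuron.

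*Deterministic inputs.* In [15] the true inputs are unknown constants. The lower bounds carry over, because the worst input sequence is at least as hard as a random one.

## VIII. CONCLUSION

With Gaussian input noise and known variances, the bias left by the EIV cost function can be removed as $N$ grows. Table 1 gives the best possible speed in three cases, up to a constant factor in the exponent.

The results are asymptotic, and no efficient algorithm for minimizing (5) is claimed. Under Gaussian output noise the upper bounds of Theorem 2 still hold, but we do not determine the order of the exponent for wider arctan networks or for deep tanh networks.

## IX. APPENDIX

### *Proof of Lemma 2*

Put $\eta=e^{-2\Lambda}/(4J)$, so that $|g+\eta|\le1$. On $\mathcal P_{n,J}$ define

$$\lambda(P)=\tfrac12\int_I(P_{g+\eta}-P_g)\,du.$$

Then $|\lambda(P)|\le J\eta\|P\|\le J\eta e^\Lambda\|P_g\|_2$. By the Riesz representation theorem, some $Q\in\mathcal P_{n,J}$ satisfies $\lambda(P)=\int_IP_gQ_g\,du$ and $\|Q_g\|_2\le J\eta e^\Lambda$. Applying (4) again gives $\max_I|Q_g|\le\|Q\|\le1/4$.

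Since $\lambda(1)=0$, the function $\rho_0=1/2+Q_g$ is an admissible density. It satisfies

$$\int_Iu^pg^q\rho_0\,du=\tfrac12\int_Iu^p(g+\eta)^q\,du\qquad(p\le n,\ q\le J).\tag{12}$$

We compare the network $\alpha g$ with density $\rho_0$ to the network $\alpha(g+\eta)$ with the uniform density. The two networks differ by $\alpha\eta$.

a) Use the expansion $e^{tZ-t^2/2}=\sum_pt^pHe_p(Z)/p!$ and the bound $E|He_p(Z)|\le\sqrt{p!}$ for standard normal $Z$. Given the true pair $(u,y_0)$, the joint density of the $2M$ measurements has the form

$$\sum_{p,q\ge0}u^py_0^q\,\phi_{pq},\qquad\|\phi_{pq}\|_{L^1}\le\frac{C^{p+q}}{\sqrt{p!\,q!}},\tag{13}$$

where the functions $\phi_{pq}$ do not depend on $(u,y_0)$. By (12), the total variation distance between the two laws of one experiment is at most

$$C^n/\sqrt{n!}+C\alpha^{J+1}.\tag{14}$$

The first term is $N^{-3/2+o(1)}$. With $\alpha=N^{-1/J}$ we have $N\alpha^{J+1}=\alpha\to0$. The distance for $N$ experiments therefore tends to zero. Le Cam's two-point bound gives $R_N\ge c\alpha\eta$.

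b) Take $\alpha=\min(1,\sigma_y)$ and $t=y_0/\sigma_y$, so that $|t|\le1$. Let $\varphi$ be the standard normal density, and give each measured output, divided by $\sigma_y$, the density

$$\varphi(x)\Big[1+tx+\frac{t^2}2(x^2-1)\Big]=\varphi(x)\,\frac{(1+tx)^2+1-t^2}{2}.$$

This is nonnegative. By Hermite orthogonality it has total mass one, mean $t$, variance one and fourth central moment $3+3t^4$. Thus Assumption 3 holds.

The joint density of the $M$ outputs is a polynomial of degree $2M$ in $y_0$. Hence (13) holds with $\phi_{pq}=0$ for $q>2M=J$. The second term of (14) disappears, and the same argument applies. □

### *Proof of Lemma 3*

For standard normal $Z$,

$$h_p(x+\sigma Z;\sigma)=\sum_l\binom plx^{p-l}\sigma^lHe_l(Z).$$

This has mean $x^p$ and second moment at most $p!\,(|x|+\sigma)^{2p}$. Under Assumption 3 only the output statistics $1$, $y$ and $y^2-\sigma_y^2$ occur. They are also unbiased and have bounded second moments.

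By conditional independence, the sample moments in (5) are unbiased. The cost at the true pair therefore has expectation at most

$$e^{Cn}(2n)!\,(2J)!/N\le N^{-3/4+o(1)}.$$

By Markov's inequality, this cost is at most $N^{-1/2}/9$ with probability at least $1-N^{-1/5}$. On that event the triangle inequality shows that each fitted moment is within $N^{-1/4}$ of the true one. Expanding $P^2$ gives

$$\int_IP_{f_0}^2\,\rho\,du\le\int_IP_{\hat f}^2\,\hat\rho\,du+N^{-1/4}\|P\|^2.$$

Since $\rho\ge1/4$, inequality (6) follows. □

### *Proof of Lemma 4*

Let $\|P\|=1$. The function $F(\xi)=\cos^n\xi\cdot P(\tan\xi,\xi)$ is entire, and

$$|F(\xi)|\le e^{n|\xi|}\max(1,|\xi|)^J.$$

In particular $|F|\le e^{CnJ}$ for $|\xi|\le8J$.

For some $u\in I$, the polynomial $P(u,\cdot)$ has a coefficient of modulus at least $e^{-Cn}$. Interpolate it at the nodes $\xi_l=\arctan u+\pi l$, $0\le l\le J$. These nodes satisfy $|\xi_l|\le4J$ and $|\cos\xi_l|\ge2^{-1/2}$. The Lagrange basis polynomials have norm at most $(1+4J)^J$. Hence $|F(\xi_l)|\ge e^{-CnJ}$ for some $l$.

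Apply Hadamard's three-circles theorem with radii $1/2$, $4J$ and $8J$. The inner circle has weight $\ln2/\ln(16J)$, so

$$\max_{|\xi|\le1/2}|F|\ge e^{-CnJ\ln(2J)}.$$

Now apply Lemma 1 to $e^{-3n}F$ on $|\xi|<2$. The same bound, with a larger $C$, holds on a subset of $[-\pi/4,\pi/4]$ of measure at least one. Substituting $u=\tan\xi$ gives (4). □

### *Proof of Lemma 5*

The construction periodizes a spline whose Fourier transform has multiple zeros, as in Strang and Fix [13].

Write $J=2j+1$ and $d=\lfloor n/2\rfloor$. Let $\psi(x)=\cos^{2d}x$ on $[-\pi/2,\pi/2]$, and let $\psi=0$ elsewhere. Let $\Psi$ be the $J$-fold convolution of $\psi$. It is even, continuous and supported on $[-\pi J/2,\pi J/2]$. Define

$$S(s)=\prod_{|l|<j}(s-\pi l),\qquad T(\xi,t)=\sum_{l\in\mathbb Z}\Psi(\xi+\pi l)\,S(t-\xi-\pi l).$$

*The polynomial.* The function $T$ has period $\pi$ in $\xi$, with Fourier coefficients

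$$\frac1\pi\int\Psi(x)S(t-x)e^{-2i\nu x}\,dx,\qquad\nu\in\mathbb Z.$$

The Fourier transform of $\psi$ vanishes at $2\nu$ for $|\nu|>d$. That of $\Psi$ therefore vanishes there to order at least $J$. Since $\deg S<J$, the coefficients with $|\nu|>d$ are zero.

For $v=\tan\xi$ we have $(1+v^2)^de^{2i\nu\xi}=(1+iv)^{d+\nu}(1-iv)^{d-\nu}$. Consequently

$$P(v,t)=(1+v^2)^d\,T(\arctan v,t)$$

belongs to $\mathcal P_{n,J}$, and $\|P\|\le(2d+1)4^d\pi^J(1+\pi J)^J\le e^{Cn}$.

*The central weight.* Let $|\xi|\le\arctan(2B)<\pi/2$. Below, $o(1)$ refers to $J\to\infty$, uniformly for $n\ge e^J$.

The value $\Psi(x)$ is the integral of $\prod\psi(x_l)$ over $x_1+\dots+x_J=x$. The inequalities $\psi(x)\le e^{-dx^2}$ and $\sum x_l^2\ge x^2/J$ give

$$\Psi(x)\le\pi^Je^{-dx^2/J}.$$

For a lower bound at $\xi$, restrict the integral to $|x_l-\xi/J|\le1/d$ for $l<J$. There all $x_l$ are $o(1)$, and $\sum x_l^2\le\xi^2/J+2J^2/d^2$. The region has volume $(2/d)^{J-1}=e^{-o(d/J)}$. Hence

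$$\Psi(\xi)\ge e^{-(\xi^2+o(1))d/J}.$$

Since $|\xi+\pi l|\ge\pi/2$ for $l\ne0$, we obtain

$$\Psi(\xi)\ge2e^{-n},\qquad\Psi(\xi+\pi l)\le e^{-cd/J}\,\Psi(\xi)\quad(l\ne0).\tag{15}$$

*The outer weights.* We have $\psi(x)\le(\pi/2-x)_+^{2d}$. The points $\xi\pm\pi j$ lie within $\pi$ of an endpoint of the support of $\Psi$. Convolving the power functions gives

$$\Psi(\xi\pm\pi j)\le\frac{((2d)!)^J\,\pi^{(2d+1)J-1}}{((2d+1)J-1)!}\le(C/J)^{2dJ}.\tag{16}$$

*Conclusion.* In $T(\xi,\xi+s)$ only the terms with $|l|\le j$ occur. For $|s|\le1$:

- The term $l=0$ has modulus at least $\Psi(\xi)|s|$.
- For $0<|l|<j$, the product $S(s-\pi l)$ contains the factor $s$, so its modulus is at most $(1+\pi J)^J|s|$. By (15), these terms total at most $\Psi(\xi)|s|/2$.
- By (16), the terms $l=\pm j$ total at most $J^{-nJ/2}$, even after multiplication by $(1+4B^2)^d$.

The first two groups vanish at $s=0$. Both inequalities in (8) follow. □

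### *Proof of Lemma 6*

Constants in this proof depend only on $L$ and $J$. Put $A=n\ln_Ln$ and let $\|P\|=1$. Each $t_\ell$ maps the half-plane $H=\{\operatorname{Re}z>0\}$ holomorphically into itself. With $E_\ell=e^{-2t_{\ell-1}}$,

$$t_\ell=\frac{1-E_\ell}{1+E_\ell},\qquad1+E_\ell=\frac2{1+t_\ell},\qquad t_\ell'=\prod_{j=1}^{\ell}(1-t_j^2).\tag{17}$$

Write

$$F=(1+E_L)^JP(z,t_L)=\sum_{j=0}^Jp_j(z)E_L^j.$$

The change of basis is invertible, so $\max_j\|p_j\|\ge c$.

We find a point near the imaginary axis where $F$ is not small, and then carry this information back to $I$. The second part adapts the derivation-division method used in complex Rolle theorems [6], [16].

*Step 1: Reduction to polynomials.* An expression of level $\ell$ is a sum $G=\sum_jb_jE_\ell^j$ with $b_j\in\mathbb C[t_0,\dots,t_{\ell-1}]$. This ring is closed under differentiation by (17). Start from $F$ and apply the following rules, discarding terms and functions that vanish identically.

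- If $G$ has several terms, choose one term $G_0$ and pass to $G_0$ and $V=G'G_0-GG_0'$. The chosen term cancels, so $V$ is an expression of level $\ell$ with fewer terms.
- If $G=bE_\ell^j$ and $\ell\ge2$, pass to $(1+E_{\ell-1})^db$, where $d$ is the degree of $b$ in $t_{\ell-1}$. This is an expression of level $\ell-1$.
- If $G=bE_1^j$, stop at the polynomial $b(z)$.

The number of steps, the exponents $j$, and the degrees in $t_1,\dots,t_L$ are bounded in terms of $L,J$. Each step at most doubles the degree in $z$. Let $\mathcal Q$ consist of the final polynomials and the nonzero $p_j$. Their degrees total at most $Cn$.

*Step 2: A horizontal line that avoids their zeros.* For a real random variable $\tau$, put

$$U(\tau)=\sup_{x\in\mathbb R}E\ln^+\frac1{|\tau-x|}.$$

Let $\tau_{L-1}$ be uniform on $[n^3,n^3+1]$, so that $U(\tau_{L-1})\le2$. For $\ell=L-1,\dots,1$, define

$$\tau_{\ell-1}=\arctan\tau_\ell+\pi\nu_\ell,$$

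where $\nu_\ell$ is independent and uniform on $\{1,\dots,m_\ell\}$, with $m_\ell=\lceil\ln_{L-\ell}n\rceil$. Then $0<\tau_\ell\le B_\ell$ for numbers $B_\ell$ satisfying $\ln(1+B_\ell^2)\le Cm_\ell$.

For a given $x$, at most two values of $\nu_\ell$ can bring $\tau_{\ell-1}$ within distance one of $x$. The derivative of arctan on $[0,B_\ell]$ is at least $(1+B_\ell^2)^{-1}$. Therefore

$$U(\tau_{\ell-1})\le\frac2{m_\ell}\big(U(\tau_\ell)+\ln(1+B_\ell^2)\big)\le C.$$

We can thus fix a realization for which $s=\tau_0$ satisfies

$$0<s\le C\ln_{L-1}n,\qquad\sum_\zeta\ln^+\frac1{|s-\operatorname{Im}\zeta|}\le Cn.\tag{18}$$

The sum runs over the zeros, with multiplicity, of all polynomials in $\mathcal Q$.

For $p=a\prod(z-\zeta)\in\mathcal Q$, put $\mu(p)=|a|\prod(1+|\zeta|)\ge\|p\|$. We have

$$\frac{\min(1,|z-\zeta|)}{2+|z|}\le\frac{|z-\zeta|}{1+|\zeta|}\le1+|z|.$$

For $|z|\le s+1$ this gives

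$$-CA-\sum_\zeta\ln^+\frac1{|z-\zeta|}\ \le\ \ln\frac{|p(z)|}{\mu(p)}\ \le\ CA.\tag{19}$$

By (18), there is a constant $C_1\ge1$ with

$$\big|\ln|p(x+is)|-\ln\mu(p)\big|\le C_1A\qquad(0<x\le1/2,\ p\in\mathcal Q).\tag{20}$$

*Step 3: A point where one term dominates.* The Schwarz–Pick inequality gives $|t_\ell'|\le\operatorname{Re}t_\ell/\operatorname{Re}z$. Hence $\ln|t_\ell|$ and $\ln\operatorname{Re}t_\ell$ have gradients of size at most $1/\operatorname{Re}z$. For $\ell\ge1$, the function $t_\ell$ has period $i\pi$ and so is bounded on $\operatorname{Re}z=1/2$. It follows that $|t_\ell(x+is)|\le C/x$ for $0<x\le1/2$.

For $\ell\le L-2$, the value $t_\ell(is)=i\tau_\ell$ has modulus at most $C\ln n$. While these functions stay within one of their initial values, (17) bounds their first two derivatives by $(\ln n)^C$. They therefore stay within one for $0\le x\le1/n$. Combining the two ranges gives $|t_\ell(x+is)|\le Cn$ for $0\le x\le1/2$ and $\ell\le L-2$.

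By (17), $D=t_{L-2}'(is)$ is real and lies in $[1,(\ln n)^C]$. Put $\delta=\arctan(1/\tau_{L-1})$ and $x_1=\delta/D\ge n^{-4}$. Since $\tau_{L-2}\equiv\pi/2-\delta\pmod\pi$, Taylor's formula gives

$$t_{L-1}(x_1+is)=\coth\big(\delta(1-i+o(1))\big).$$

Its real part is $(1/2+o(1))n^3$. As $x$ decreases from $1/2$ to $x_1$, the value $\operatorname{Re}t_{L-1}(x+is)$ therefore passes through all of $[A,n^2]$.

Choose $v\in[A,CA]$ such that the numbers $\ln\mu(p_j)-2jv$, for $p_j\ne0$, differ pairwise by more than $3C_1A$. This is possible because each pair excludes an interval of length at most $3C_1A$. Let $z_*=x_*+is$ be the first point at which $\operatorname{Re}t_{L-1}=v$. By (20), one term of $F(z_*)$ exceeds every other by a factor $e^{C_1A}$. Hence

$$|F(z_*)|\ge\tfrac12\max_j|p_j(z_*)|e^{-2jv}\ge e^{-CA}.\tag{21}$$

*Step 4: Flat functions.* Let $\gamma$ run vertically from $1/2$ to $1/2+is$, and then horizontally to $z_*$. Let $D_r(z)$ be the closed disc with center $z$ and radius $r\operatorname{Re}z$. Put $\gamma_r=\bigcup_{z\in\gamma}D_r(z)$.

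By the gradient bounds, $|t_\ell|$ and $\operatorname{Re}t_\ell$ on $D_{1/2}(z)$ are at most twice their values at $z$. Step 3 and (17) then give

$$\big|\ln|E_\ell|\big|+\big|\ln|1+E_\ell|\big|\le CA\qquad\text{on }\gamma_{1/2},\quad1\le\ell\le L.\tag{22}$$

Call a nonzero holomorphic function $G$ on $H$ *flat* if, for constants $r\in(0,1/2]$ and $C$ depending only on $L,J$,

$$\sup_{\gamma_r}|G|\le e^{CA}\sup_{D_{r/2}(z)}|G|\qquad\text{for every }z\in\gamma.$$

If $G$ is flat and $\sup_{\gamma_r}|G|=1$, Lemma 1 has the following consequence. For any fixed $\eta>0$, we have $|G|\ge e^{-CA}$ on $D_{r/2}(z)$ outside discs whose radii total at most $\eta\operatorname{Re}z$. In particular, $r$ may be decreased by a fixed factor.

Every $p\in\mathcal Q$ is flat. The upper bound comes from (19). The lower bound comes from (20) on the horizontal segment, and from averaging (19) over $D_{1/4}(z)$ on the vertical segment. By (22), multiplication or division by $E_\ell$ or $1+E_\ell$ preserves flatness.

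*Step 5: If $G_0$ and $V=G'G_0-GG_0'$ are flat, then $G$ is flat.* Use a common $r$. Rescale $G_0$ and $G$ so that $\sup_{\gamma_r}|G_0|=\sup_{\gamma_r}|V|=1$.

Put $\varrho=r/4$ and $z_0=1/2$. Let $z_{l+1}$ be the first point of $\gamma$ after $z_l$ that lies on the boundary of $D_\varrho(z_l)$, and stop when there is none. By Step 4, there is a circle about each $z_l$, with radius between $\frac32\varrho\operatorname{Re}z_l$ and $2\varrho\operatorname{Re}z_l$, on which $|G_0|\ge e^{-CA}$.

Consecutive circles intersect. Indeed, since $\varrho\le1/8$, their radii differ by at most $\frac34|z_{l+1}-z_l|$, while their sum exceeds $|z_{l+1}-z_l|$. The circles have total length at most $C(s+1)$.

On these circles $(G/G_0)'=V/G_0^2$ has modulus at most $e^{CA}$. Integration along them gives a number $\kappa$ such that

$$|G-\kappa G_0|\le e^{CA}\tag{23}$$

on all the circles. By the maximum principle, (23) also holds inside them. These discs cover $\gamma_{r'}$, where $r'=\varrho/4$.

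Fix $z\in\gamma$ and put $m=\sup_{D_{r'/2}(z)}|G|$. Some point of $D_{r'/4}(z)$ has $|V|\ge e^{-CA}$, while Cauchy's estimate gives $|V|\le Cn^4m$ there. Thus $m\ge e^{-CA}$.

Some point of the same disc has $|G_0|\ge e^{-CA}$. At that point (23) gives $|\kappa|\le e^{CA}(m+e^{CA})\le e^{C'A}m$. Using (23) once more, we get $\sup_{\gamma_{r'}}|G|\le e^{CA}m$, as required.

*Step 6: Conclusion.* If $V\equiv0$ in Step 1, then $G$ is a constant multiple of $G_0$. With this observation, Steps 4 and 5 reverse every reduction in Step 1. Hence $F$ is flat.

By (21), $\max_{|z-1/2|\le1/4}|F|\ge e^{-CA}$. Also $|F|\le C$ on $|z-1/2|<1/2$. Lemma 1 gives $|F|\ge e^{-CA}$ on a subset of $[1/4,3/4]$ of measure at least $1/4$. Since $|1+E_L|\le2$, inequality (4) follows. □

### *Proof of Lemma 7*

We multiply the network by a weight that is small near its singularities. Smoothing weights are used in [2], and related multipliers appear in the Nuttall–Pommerenke theory of Padé approximation [10], [11].

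Put $R=\sqrt{\ln_{L-1}n}$, $T_0=R$ and $T_\ell=R^{T_{\ell-1}}$. Since $T_\ell^2\le\exp(T_{\ell-1}^2)$, we have $T_{L-1}\le\sqrt n$ and $T_L\le e^n$.

Let neuron $\nu$ lie in layer $\ell(\nu)$, with pre-activation $x_\nu$ and output $o_\nu=\tanh x_\nu$. Define

$$W=\prod_\nu(\cosh x_\nu)^{m_{\ell(\nu)}},\qquad m_\ell=\lceil n/T_{\ell-1}\rceil.$$

Then $W\ge1$ on $I$, and $T_\ell^{m_\ell}\ge R^n$.

Let $K_0=\{|z|\le R\}$. Let $K_\ell$ be the part of $K_{\ell-1}$ where every neuron of layer $\ell$ has $|o_\nu|\le T_\ell$. By induction, the neurons of layer $\ell$ are meromorphic near $K_{\ell-1}$ and holomorphic near the compact set $K_\ell$.

Fix a smooth function $\chi_0$ that equals one on $|z|\le1/2$ and zero on $|z|\ge1$. The same induction shows that

$$\chi=\chi_0(z/R)\prod_\nu\chi_0(o_\nu/T_{\ell(\nu)}),$$

extended by zero outside $K_L$, is smooth. For large $n$ it equals one on a fixed neighborhood of $I$, uniformly in the weights.

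On $K_L$ we have $|x_\nu|\le CT_{\ell(\nu)-1}$, and so $|W|\le e^{Cn}$. Since $\tanh'=1-\tanh^2$, the functions $f$ and $\bar\partial\chi$ are also bounded by $e^{Cn}$ there.

Where $\bar\partial\chi\ne0$, either $|z|\ge R/2$, or some neuron has $|o_\nu|\ge T_{\ell(\nu)}/2$. In the second case

$$|\cosh x_\nu|=|1-o_\nu^2|^{-1/2}\le4/T_{\ell(\nu)},$$

so that $|W|\le e^{Cn}R^{-n}$. Also $|z|\ge c$ wherever $\bar\partial\chi\ne0$. In both cases, therefore, $|W(z)z^{-n}|\le e^{Cn}R^{-n}$.

For $G=W$ or $G=Wf$, and $u\in I$, the Cauchy–Pompeiu formula gives

$$G(u)=-\frac1\pi\int G(z)\,\bar\partial\chi(z)\left[\sum_{l=0}^n\frac{u^l}{z^{l+1}}+\frac{(u/z)^{n+1}}{z-u}\right]d^2z.$$

The sum yields a polynomial of degree at most $n$ and norm at most $e^{Cn}$. The remaining term is at most $e^{Cn}R^{-n}$.

Let $q$ and $p$ be the real parts of these polynomials for $W$ and $Wf$, respectively. Since $\ln R=\frac12\ln_Ln\to\infty$, they satisfy (11) for large $n$. □
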